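\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\lmo}{\mathrm{lmo}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Dr}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Boosted Stochastic Frank-Wolfe with Optimal Oracle Complexity\\ for Constrained Quasar-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nandhan, Khademi and Silveti-Falls proved that boosted stochastic Frank-Wolfe minimizes a smooth $\rho$-quasar-convex function at rate $\mathcal O(1/T)$ with $T$ calls to a variance-reduced, possibly biased, gradient estimator. We change the boosting step, add randomized momentum, and obtain the any-time rate $\mathcal O(1/(KT)+\ln^2T/T^2)$ with $K$ linear minimizations per estimator call. This requires neither the Lipschitz constant nor a line search. We then determine the complexity of the problem. For an estimator with memory $\tau$ and sensitivity $M$, and with $Q=LD^2/\eps$, accuracy $\eps$ is reached with $\mathcal O(Q/\rho^2)$ linear minimizations and
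\[
\widetilde{\mathcal O}\Big(\tau+\tfrac1\rho\Big[\sqrt Q+\min\big\{\tau^{1/3}(MD^2/\eps)^{2/3},\ \tau\sqrt Q\big\}\Big]\Big)
\]
estimator calls. Two lower bounds for randomized algorithms show that the first count is optimal up to a constant, and the second up to logarithms and the additive term $\tau$.
\end{abstract}

\section{Introduction}

The Frank-Wolfe (FW) algorithm \cite{FW} minimizes a smooth function over a compact convex set using a linear minimization oracle (LMO) in place of projections. Boosted FW \cite{CP} spends several LMO calls on each gradient, which is attractive when gradients are the more expensive of the two.

Nandhan, Khademi and Silveti-Falls \cite{NKS} extended boosting to the class of stochastic estimators introduced in \cite{Naz}. Two numbers, defined in \eqref{eq:params}, summarize such an estimator. The \emph{memory} $\tau$ is the number of calls over which an error is forgotten. The \emph{sensitivity} $M$ bounds the ratio of the error to the step length. For an $L$-smooth, $\rho$-quasar-convex function on a set of diameter $D$, Theorem~4.5 of \cite{NKS} gives accuracy $\eps$, up to an error floor, after
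\begin{equation}\label{eq:old}
\widetilde{\mathcal O}(\tau)+\mathcal O\big((L+M)D^2/(\rho^2\eps)\big)
\end{equation}
iterations. Each iteration makes one estimator call and at least one LMO call. This bound does not improve when more LMO calls are allowed. We determine how much can be gained from them.

\paragraph{Contributions} We prove three things.

\emph{A faster rate:} With $K$ LMO calls per estimator call, the rate $\mathcal O(1/T)$ of \cite[Theorems 4.5 and 4.6]{NKS} improves to $\mathcal O(1/(KT)+\ln^2T/T^2)$ (Theorem~\ref{thm:any}). The method needs neither $L$, $M$ nor the horizon. Unlike the method of \cite{NKS}, it uses a bound on the diameter.

\emph{Better counts for both oracles:} A tuned version attains the two bounds in the abstract simultaneously (Theorem~\ref{thm:main}). Its LMO count is that of FW with exact gradients, whatever the estimator. Its error passes through an intermediate regime of order $T^{-3/2}$.

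\emph{Optimality:} Both counts have matching lower bounds (Theorems~\ref{thm:lbest} and~\ref{thm:lblmo}). In particular, the $T^{-3/2}$ regime is unavoidable, even for star-convex functions.

Our results concern quasar-convex objectives. We do not improve the bounds of \cite{NKS} for general nonconvex functions, or their separate analysis of the Heavy Ball estimator.

\paragraph{Related work}
For convex functions, conditional gradient sliding \cite{LZ} needs $\mathcal O(\sqrt Q)$ gradients and $\mathcal O(Q)$ LMO calls, and the latter count is optimal \cite{Jaggi,Lan}. An adaptive version is given in \cite{Tak}. Driggs, Ehrhardt and Sch\"onlieb \cite{DES} accelerate a family of estimators using projections, convex summands and an exact recursion for the bias. None of these is available here.

Without constraints, the deterministic complexity of quasar-convex minimization is $\widetilde\Theta(\sqrt Q/\rho)$ \cite{HSS}. Wang and Wibisono \cite{WW} reach this rate with the continuized method of \cite{Even}. Stochastic, zeroth-order and network oracles are treated in \cite{FXW,GH,Kur}; the last of these combines the continuized method with an unbiased oracle. The closest constrained result is due to Mart\'inez-Rubio \cite{MR}. His accelerated method makes $\widetilde{\mathcal O}(\sqrt Q/\rho)$ queries, using projections, exact gradients and function values, while his FW bound is $\mathcal O(Q/\rho^2)$. We know of no published accelerated projection-free bound for this class, and of no lower bound for the estimator model of \cite{Naz,NKS}.

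\section{Preliminaries}

The problem is
\begin{equation}\tag{P}
\min_{x\in\C}f(x),
\end{equation}
where $\C\subset\R^n$ is compact and convex with diameter at most $D$. We are given $x^0\in\C$ and an oracle $\lmo(c)\in\arg\min_{s\in\C}\ip{c}{s}$.

\paragraph{Assumptions} The conditions on $f$ are those of \cite{NKS}. Both are imposed on $\C$ only.

\begin{assumption}[$L$-Smoothness]\label{as:L}
$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\C$.
\end{assumption}

\begin{assumption}[Quasar-Convexity]\label{as:Q}
For some $\rho\in(0,1]$ and some minimizer $x^\star$ of (P), every $y\in\C$ satisfies $\ip{\nabla f(y)}{y-x^\star}\ge\rho\,(f(y)-f(x^\star))$.
\end{assumption}

\paragraph{Notation}
Norms are Euclidean. We put $F(x)=f(x)-f(x^\star)$ and $Q=LD^2/\eps$. The $t$-th estimator call is made at $x^t$ and returns $m^t$, with error $\Delta^t=m^t-\nabla f(x^t)$. Outer iterates carry subscripts. The symbols $\lesssim$ and $\gtrsim$ hide numerical constants, and $\widetilde{\mathcal O}$, $\widetilde\Omega$ also hide logarithms.

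\section{Methods}

\subsection{Boosting}

The procedure of \cite{CP,NKS} calls the LMO on successive residuals to approximate a projection onto the cone of feasible directions. We also call the LMO on residuals, but we approximate a projection onto $\C$ itself. This is the inner loop of conditional gradient sliding \cite{LZ}.

\renewcommand{\thealgorithm}{Boost}
\begin{algorithm}[H]
\caption{Input: start $u\in\C$, target $w\in\R^n$, tolerance $\delta$}
\begin{algorithmic}[1]
\FOR{$j=0,1,\dots$}
\STATE $r\gets w-u$ and $s\gets\lmo(-r)$
\STATE \textbf{if} $\ip{r}{s-u}\le\delta$ \textbf{then return} $u$ \textbf{else} $u\gets u+\frac2{j+2}(s-u)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The full method is a sequence of epochs, each started from the output of the previous one. The estimator is never reset.

\renewcommand{\thealgorithm}{Epoch}
\begin{algorithm}[H]
\caption{Input: $x_0\in\C$, integers $N\ge32/\rho$ and $b,W\ge1$, and $\beta_0>0$}
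\begin{algorithmic}[1]
\STATE $\eta\gets16/(\rho N)$, \ $p\gets\min\{1,b/W\}$, \ $z_0\gets x_0$, \ $y_{-1}\gets x_0$
\STATE Call the estimator $W+1$ times at $x_0$
\FOR{$k=0$ to $N-1$}
\STATE Draw $\theta_k$ exponential with mean $\eta$, and set $y_k\gets z_k+e^{-\theta_k}(x_k-z_k)$
\STATE Call the estimator at $y_{k-1}+\frac jb(y_k-y_{k-1})$ for $j=1,\dots,b$ \COMMENT{walk}
\STATE Call it $b$ more times at $y_k$, and let $m_k$ be the last answer \COMMENT{rest}
\STATE Draw $\chi_k\sim\mathrm{Bernoulli}(p)$. If $\chi_k=1$, call it $W$ more times at $y_k$, and let $m_k'$ be the last answer
\STATE $g_k\gets m_k+(m_k'-m_k)/p$ \textbf{if} $\chi_k=1$ \textbf{else} $m_k$
\STATE $z_{k+1}\gets\textbf{Boost}(z_k,\ z_k-\eta g_k/\beta_k,\ D^2/N)$
\STATE $x_{k+1}\gets y_k+\eta(z_{k+1}-z_k)$
\STATE $\beta_{k+1}\gets\beta_k\big(1+\|z_{k+1}-z_k\|^2/(8D^2)\big)$
\ENDFOR
\STATE \textbf{return} $\hat x$, drawn uniformly from $y_0,\dots,y_{N-1}$
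\end{algorithmic}
\end{algorithm}

\subsection{Step Size Strategy}

Line~4 is the random mixing step of the continuized method \cite{Even,WW}; see also \cite{ZC}. It replaces a convexity inequality by an identity in expectation. Line~10 has the form used in \cite{AT}, and Lemma~\ref{lem:feas} shows that it remains feasible under random mixing. Line~11 is a variant of the adaptive rule of \cite{ENV}.

\subsection{Gradient Estimators}

Lines 5--8 use the estimator as a black box. Walking in small steps keeps its error small, and resting lets the error decay. The remaining error may be pure bias. The occasional long rest in line~7 converts almost all of it into variance, by the debiasing idea of Rhee and Glynn \cite{RG}.

\section{Analysis}

All proofs are in Appendix~\ref{app:proofs}.

\subsection{Deterministic Setting}

\begin{theorem}[Complexity with Exact Gradients]\label{thm:det}
Let Assumptions~\ref{as:L} and~\ref{as:Q} hold, let $m^t=\nabla f(x^t)$, and let $0<\eps\le LD^2$. The schedule of Appendix~\ref{app:tuned} returns $\hat x\in\C$ with $\Ex F(\hat x)\le\eps$ after $\mathcal O(\sqrt Q/\rho)$ gradient calls and $\mathcal O(Q/\rho^2)$ LMO calls.
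\end{theorem}

\subsection{Stochastic Setting}

An estimator is a procedure whose answer $m^t$ depends on $x^0,\dots,x^t$ and on its own independent randomness. The \emph{seed} of an algorithm is the collection of all its own random draws. We write $\Ex_{t-1}$ for expectation given the seed and the estimator's randomness up to call $t-1$.

\begin{assumption}[Estimator Assumptions]\label{as:E}
There are $A,B,C,E\ge0$, $\rho_1,\rho_2\in(0,1]$ and an adapted sequence $\sigma_t$ such that, however $x^t\in\C$ is chosen from the seed and the earlier answers,
\begin{align*}
\Ex_{t-1}\|\Delta^t\|^2&\le(1-\rho_1)\|\Delta^{t-1}\|^2+A\sigma_{t-1}^2+B\|x^t-x^{t-1}\|^2+C,\\
\Ex_{t-1}\sigma_t^2&\le(1-\rho_2)\sigma_{t-1}^2+E\|x^t-x^{t-1}\|^2 .
\end{align*}
\end{assumption}

In \cite{Naz,NKS} these inequalities are stated along the iterates of one algorithm, with the upper bound $\eta_{t-1}^2D^2$ in place of $\|x^t-x^{t-1}\|^2$. The version above, which for $C=0$ is that of \cite{SPB}, is formally stronger. It is what the standard verifications establish (Appendix~\ref{app:est}). Define
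\begin{equation}\label{eq:params}
\tau=\frac2{\min\{\rho_1,\rho_2\}},\qquad M^2=\frac{2B}{\rho_1}+\frac{4AE}{\rho_1\rho_2},\qquad
V=\Ex\|\Delta^0\|^2+\frac{4A\,\Ex\sigma_0^2}{\rho_1\rho_2}+M^2D^2,
\end{equation}
and suppose that $V$ is finite.

\begin{theorem}[Complexity for Stochastic Quasar-Convex Problems]\label{thm:main}
Let Assumptions~\ref{as:L}--\ref{as:E} hold, and let $\eps>0$ satisfy $\frac{80D}\rho\sqrt{C/\rho_1}\le\eps\le LD^2$. Put
\[
W=1+\big\lfloor\tau\ln\big(1+6400\,VD^2/(\rho\eps)^2\big)\big\rfloor .
\]
The schedule of Appendix~\ref{app:tuned} returns $\hat x\in\C$ with $\Ex F(\hat x)\le\eps$. It makes $\mathcal O(Q/\rho^2)$ LMO calls, and its expected number of estimator calls is
\[
\mathcal O\Big(W\ln(2Q)+\frac1\rho\Big[\sqrt Q+\min\Big\{W^{1/3}\Big(\frac{MD^2}\eps\Big)^{2/3},\ W\sqrt Q\Big\}\Big]\Big).
\]
\end{theorem}

\begin{remark}
The error floor has the same order as in \cite{NKS}. By the inequality of arithmetic and geometric means,
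\[
\rho^{-1}W^{1/3}(MD^2/\eps)^{2/3}\le W+MD^2/(\rho^{3/2}\eps).
\]
So, up to logarithms in the term $\tau$, the estimator count is never worse than \eqref{eq:old}. The LMO count improves by a factor of order at least $1+M/L$. Table~\ref{tab} gives examples.
\end{remark}

The next schedule uses only $\rho$, $\tau$ and $D$.

\begin{theorem}[Any-Time Convergence without the Lipschitz Constant]\label{thm:any}
Let Assumptions~\ref{as:L}--\ref{as:E} hold, and fix any $\hat L>0$ and $K\in[1,\infty]$. Starting from $x^0$, run epochs $j=0,1,\dots$ with
\[
N=2^j\lceil32/\rho\rceil,\qquad W=\lceil4\tau\ln N\rceil,\qquad b=\max\{W,\lceil4N/K\rceil\},\qquad\beta_0=\hat L\eta^2 .
\]
After $T\ge2$ estimator calls, at most $KT$ LMO calls have been made. The latest output $\hat x_T$ (or $x^0$, if there is none) satisfies
\[
\Ex F(\hat x_T)\lesssim\Lambda\left[\frac\Gamma{\rho^2}\Big(\frac1{KT}+\frac{\tau^2\ln^2T}{T^2}\Big)+\frac D\rho\sqrt{\frac C{\rho_1}}\right],
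\]
where $\Gamma=F(x^0)+(L+\hat L)D^2+D\sqrt V$ and $\Lambda=\ln\big(e+(L+\sqrt{V+C/\rho_1}/D)/\hat L\big)$.
\end{theorem}

\subsection{Lower Bounds}

Fix $L,D,\eps>0$, $\rho\in(0,1]$, $\tau\ge2$ and $M\ge0$. An instance is \emph{admissible} if it satisfies Assumptions~\ref{as:L}--\ref{as:E} with these parameters and with $C=0$, $\Delta^0=0$, $\sigma_0=0$. Its dimension is arbitrary.

Consider any randomized algorithm that sees $f$ through estimator calls at points of $\C$, sees $\C$ through $x^0$ and the LMO, and outputs $\hat x\in\C$. We say it has \emph{budgets} $T,T_{\lmo}<\infty$ if, on every admissible instance, $\Ex F(\hat x)\le\eps$ and the expected numbers of estimator and LMO calls are at most $T$ and $T_{\lmo}$. Below, $Q_0$ is a numerical constant.

\begin{theorem}[Lower Bound on Estimator Calls]\label{thm:lbest}
If $Q\ge Q_0$, then
\[
T+\tau=\widetilde\Omega\Big(\frac1\rho\Big[\sqrt Q+\min\Big\{\tau^{1/3}\Big(\frac{MD^2}\eps\Big)^{2/3},\ \tau\sqrt Q\Big\}\Big]\Big),
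\]
where only a constant and a power of $\ln Q$ are hidden. This holds even if $\C$ is a known Euclidean ball.
\end{theorem}

\begin{theorem}[Lower Bound on LMO Calls]\label{thm:lblmo}
If $Q\ge Q_0$, then $T_{\lmo}\gtrsim Q/\rho^2$. This holds even if the estimator returns exact gradients.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:lbest} concerns the whole class defined by Assumption~\ref{as:E}; a particular estimator may have more structure. Theorem~\ref{thm:lblmo} relies on Assumption~\ref{as:Q} being imposed on $\C$ only, as in \cite{NKS,MR}. Its hard function is not quasar-convex on $\R^n$.
\end{remark}

\appendix
\section{Proofs of Main Results}\label{app:proofs}

\subsection{Analysis of One Epoch}

Note that $\eta\le1/2$ and $\rho\eta N=16$. We use the notation
\begin{gather*}
q=1-1/\tau,\qquad \zeta^2=C/\rho_1+q^WV,\qquad v=2M^2q^b/(pb^2),\\
\xi_k=g_k-\nabla f(y_k),\qquad s_k=\|z_{k+1}-z_k\|,\qquad e_k=z_k-x_k,\qquad \ell_k=\|y_k-y_{k-1}\|.
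\end{gather*}

\begin{lemma}[Feasibility and Cost]\label{lem:feas}
All iterates and query points lie in $\C$. Each call to \textbf{Boost} makes at most $8N$ LMO calls, and for all $u\in\C$,
\begin{equation}\label{eq:prox}
\eta\ip{g_k}{z_{k+1}-u}\le\tfrac{\beta_k}2\big(\|z_k-u\|^2-\|z_{k+1}-u\|^2-s_k^2\big)+\beta_kD^2/N .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Boost} returns a point of $\C$. The set $\C_k=\eta z_k+(1-\eta)\C$ is a convex subset of $\C$ containing $z_k$, and $x_0\in\C_0$. If $x_k\in\C_k$, then $y_k\in\C_k$, and so $x_{k+1}=y_k+\eta(z_{k+1}-z_k)\in\C_{k+1}$. This proves feasibility.

\textbf{Boost} is FW applied to $\frac12\|u-w\|^2$, whose curvature constant $C_f$ is at most $D^2$. By \cite[Theorem 2]{Jaggi}, within $J\ge2$ steps of size $2/(j+2)$, some FW iterate has gap at most $\frac{27}4C_f/(J+2)$. Taking $J=7N$ gives the count. The stopping test says that
\[
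\ip{z_k-\eta g_k/\beta_k-z_{k+1}}{u-z_{k+1}}\le D^2/N\qquad\text{for all }u\in\C,
\]
which rearranges to \eqref{eq:prox}.
\end{proof}

\begin{lemma}[Estimator Error]\label{lem:err}
\leavevmode
\begin{enumerate}
\item[(i)] If the last $W+1$ calls were made at one point, then $\Ex[\|\Delta^t\|^2\mid\text{seed}]\le\zeta^2$.
\item[(ii)] If $w$ is determined before $\chi_k$ is drawn and $\|w\|\le D$, then $|\Ex\ip{\xi_k}{w}|\le D\zeta$.
\item[(iii)] $\sum_k\Ex\|\xi_k\|^2\le4N\zeta^2/p+v\sum_k\Ex\ell_k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Ex'$ for expectation given the seed. The seed determines which calls are walks and which are rests. Put
\[
h_j=\sum_{i=0}^{j-1}(1-\rho_1)^i(1-\rho_2)^{j-1-i},\qquad c_j=B(1-\rho_1)^j+AEh_j .
\]
Unrolling Assumption~\ref{as:E} gives
\[
\Ex'\|\Delta^t\|^2\le\frac C{\rho_1}+(1-\rho_1)^t\Ex\|\Delta^0\|^2+Ah_t\Ex\sigma_0^2+\sum_{j=0}^{t-1}c_j\Ex'\|x^{t-j}-x^{t-j-1}\|^2 .
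\]
For $i=1,2$ we have $q-(1-\rho_i)\ge\rho_i/2$, so $\sum_j(1-\rho_i)^jq^{-j}\le2q/\rho_i$. Hence $\sum_jh_jq^{-j}\le4/(\rho_1\rho_2)$ and $\sum_jc_jq^{-j}\le M^2$. In particular $\sum_{j\ge i}c_j\le M^2q^i$. For $t\ge W$, the first three terms and the lags $j\ge W$ therefore contribute at most $\zeta^2$ in total. This proves (i).

Let $\Delta_k=m_k-\nabla f(y_k)$. By line~2, the only moves at lag less than $W$ from the call defining $m_k$ are walks of the current epoch. The walk of iteration $i\le k$ contributes $\Ex'\ell_i^2/b^2$ times a sum of $b$ consecutive coefficients $c_j$ with $j\ge b$. For fixed $i$, these ranges of $j$ are disjoint as $k$ varies. Thus
\begin{equation}\label{eq:sumerr}
\sum_k\Ex\|\Delta_k\|^2\le N\zeta^2+M^2q^bb^{-2}\sum_k\Ex\ell_k^2 .
\end{equation}
Let $\Delta_k'=m_k'-\nabla f(y_k)$ if $\chi_k=1$, and $\Delta_k'=0$ otherwise. Then
\[
\xi_k=(1-\chi_k/p)\Delta_k+\Delta_k'/p .
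\]
By (i), $\Ex\|\Delta_k'\|\le p\zeta$ and $\Ex\|\Delta_k'\|^2\le p\zeta^2$. The coin $\chi_k$ is independent of $(\Delta_k,w)$. This gives (ii), and also $\Ex\|\xi_k\|^2\le\frac2p(\Ex\|\Delta_k\|^2+\zeta^2)$. Together with \eqref{eq:sumerr}, the latter gives (iii).
\end{proof}

The next lemma bounds both the objective and the distance between the two sequences $x_k$ and $z_k$. Put
\[
Z=\sum_k\beta_ks_k^2,\qquad R=\sum_k\Big(\tfrac12L\eta^2s_k^2+\eta\|\xi_k\|s_k\Big),\qquad H=\Ex F(x_0)+\frac{16D\zeta}\rho+2\beta_0D^2 .
\]

\begin{lemma}[Descent]\label{lem:desc}
Both $16\,\Ex F(\hat x)$ and $\frac\eta2\sum_k\Ex[\beta_k\|e_k\|^2]$ are at most $H+\Ex[R-Z/4]$.
\end{lemma}

\begin{proof}
Condition on the past before $\theta_k$, and let $\phi(\theta)=f(z_k+e^{-\theta}(x_k-z_k))$. Then
\[
\Ex\phi(\theta_k)-\phi(0)=\int_0^\infty\phi'(\theta)e^{-\theta/\eta}\,d\theta=\eta\,\Ex\phi'(\theta_k)=\eta\,\Ex\ip{\nabla f(y_k)}{z_k-y_k}.
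\]
Adding the smoothness inequality between $y_k$ and $x_{k+1}$ gives
\[
\Ex[f(x_{k+1})-f(x_k)]\le\Ex\big[\eta\ip{\nabla f(y_k)}{z_{k+1}-y_k}+\tfrac12L\eta^2s_k^2\big].
\]
Let $u_k$ be either $x^\star$ for all $k$, or $y_k$ for all $k$. We have
\[
\ip{\nabla f(y_k)}{z_{k+1}-u_k}\le\ip{g_k}{z_{k+1}-u_k}-\ip{\xi_k}{z_k-u_k}+\|\xi_k\|s_k .
\]
Apply \eqref{eq:prox} and Lemma~\ref{lem:err}(ii), and sum over $k$. The sequence $\beta_k$ is nondecreasing, $\beta_ND^2=\beta_0D^2+Z/8$, and $F(x_N)\ge0$. We obtain
\begin{equation}\label{eq:master}
\eta\sum_k\Ex\ip{\nabla f(y_k)}{y_k-u_k}\le H-\beta_0D^2+\Ex\big[R-\tfrac38Z+\Sigma\big],
\end{equation}
where $\Sigma=\sum_k\frac{\beta_k}2(\|z_k-u_k\|^2-\|z_{k+1}-u_k\|^2)$.

\smallskip\noindent\textbf{Case I}: $u_k=x^\star$. Summation by parts gives $\Sigma\le\beta_ND^2/2=\beta_0D^2/2+Z/16$. By Assumption~\ref{as:Q}, the left side of \eqref{eq:master} is at least $16\,\Ex F(\hat x)$. This is the first claim.

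\smallskip\noindent\textbf{Case II}: $u_k=y_k$. The left side of \eqref{eq:master} is zero. Since $e_{k+1}=(1-\eta)(z_{k+1}-y_k)+\eta(z_k-y_k)$, convexity of the squared norm gives
\[
\|z_k-y_k\|^2-\|z_{k+1}-y_k\|^2\le\frac{\|z_k-y_k\|^2-\|e_{k+1}\|^2}{1-\eta}.
\]
Next, $z_k-y_k=e^{-\theta_k}e_k$, where $\theta_k$ is independent of $(\beta_k,e_k)$ and $\Ex e^{-2\theta_k}=1/(1+2\eta)\le1-\eta$. As $e_0=0$, we also have $\sum_k\beta_k(\|e_k\|^2-\|e_{k+1}\|^2)\le(\beta_N-\beta_0)D^2=Z/8$. Therefore
\[
\Ex\Sigma\le\frac1{2(1-\eta)}\Ex\Big[\frac Z8-\eta\sum_k\beta_k\|e_k\|^2\Big]\le\Ex\Big[\frac Z8-\frac\eta2\sum_k\beta_k\|e_k\|^2\Big].
\]
Substituting this into \eqref{eq:master} gives the second claim.
\end{proof}

Lemma~\ref{lem:err} bounds the noise by the movement, and Lemma~\ref{lem:desc} bounds the movement by the noise. We now combine them.

\begin{lemma}[Progress of a Tuned Epoch]\label{lem:epoch}
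If $\beta_0\ge8L\eta^2$, $\beta_0^2\ge64\eta^3v$ and $Np\ge1$, then
\[
\Ex F(\hat x)\le\frac18\Ex F(x_0)+\frac{\beta_0D^2}4+\frac{2D\zeta}\rho+\frac{512\zeta^2}{\rho^2\beta_0}.
\]
\end{lemma}

\begin{proof}
Let $X=\frac{4\eta^2}{\beta_0}\sum_k\Ex\|\xi_k\|^2$, which is finite by Lemma~\ref{lem:err}(iii). We have $\frac12L\eta^2\le\beta_k/16$ and $\eta\|\xi_k\|s_k\le\beta_ks_k^2/16+4\eta^2\|\xi_k\|^2/\beta_0$. So Lemma~\ref{lem:desc} gives
\[
16\,\Ex F(\hat x)\le H+X,\qquad\frac{\eta\beta_0}2\sum_k\Ex\|e_k\|^2+\frac{\beta_0}8\sum_k\Ex s_k^2\le H+X .
\]
With $s_{-1}=0$ we have $\ell_k\le\theta_k\|e_k\|+\eta s_{k-1}$. Since $\Ex\theta_k^2=2\eta^2$ and $\eta\le1/2$,
\[
\sum_k\Ex\ell_k^2\le4\eta^2\sum_k\Ex\|e_k\|^2+2\eta^2\sum_k\Ex s_k^2\le\frac{8\eta}{\beta_0}(H+X).
\]
Lemma~\ref{lem:err}(iii) now yields
\[
X\le\frac{16\eta^2N\zeta^2}{p\beta_0}+\frac{32\eta^3v}{\beta_0^2}(H+X)\le\frac{4096\zeta^2}{\rho^2\beta_0}+\frac{H+X}2 .
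\]
Hence $H+X\le2H+8192\zeta^2/(\rho^2\beta_0)$. Divide by $16$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:det} and~\ref{thm:main}}\label{app:tuned}

\textbf{Schedule.} Take $W$ as in Theorem~\ref{thm:main}. Call the estimator $W+1$ times at $x^0$, and start from $s=\lmo(m^W)$. For $j=\lfloor\log_2Q\rfloor,\dots,1,0$, put $\eps_j=2^j\eps$ and run an epoch with
\[
N=\Big\lceil\frac{46}\rho\sqrt{\frac{LD^2}{\eps_j}}\Big\rceil,\qquad\beta_0=\frac{\eps_j}{D^2},\qquad
b=\min\Big\{W,\Big\lceil\frac WN+6\eta W^{1/3}\Big(\frac{MD^2}{\eps_j}\Big)^{2/3}\Big\rceil\Big\}.
\]

\noindent\textbf{Accuracy.} Both $q^WV$ and $C/\rho_1$ are at most $(\rho\eps/(80D))^2$, so $\zeta\le\rho\eps/(56D)$. The upper smoothness bound for $f(s)$ and the lower one for $f(x^\star)$, both taken at $x^0$, give
\[
F(s)\le\ip{\nabla f(x^0)}{s-x^\star}+LD^2\le D\|\Delta^W\|+LD^2 .
\]
By Lemma~\ref{lem:err}(i), the first epoch starts with $\Ex F\le2LD^2\le4\eps_j$.

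We check the hypotheses of Lemma~\ref{lem:epoch}. The choice of $N$ gives $\beta_0\ge8L\eta^2$, and the choice of $b$ gives $Np\ge1$. Also $64\eta^3v=128\eta^3M^2Wq^b/b^3$. If $b<W$, then $b^3\ge216\eta^3WM^2/\beta_0^2$, so this quantity is at most $\beta_0^2$. If $b=W$, it is at most $16M^2q^W\le16q^WV/D^2\le\beta_0^2$.

An epoch that starts with $\Ex F\le4\eps_j$ therefore ends with
\[
\Ex F(\hat x)\le\Big(\frac12+\frac14+\frac2{56}+\frac{512}{56^2}\Big)\eps_j\le\eps_j .
\]
By induction, the final output has $\Ex F\le\eps$.

\smallskip\noindent\textbf{Cost.} An epoch makes at most $8N^2$ LMO calls. In expectation it makes $W+1+3Nb$ estimator calls, where
\[
Nb\le\min\big\{NW,\ N+W+96\rho^{-1}W^{1/3}(MD^2/\eps_j)^{2/3}\big\}.
\]
Summing the geometric series in $j$ proves Theorem~\ref{thm:main}. Exact gradients have $M=V=C=0$ and $W=1$, which gives Theorem~\ref{thm:det}. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

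Here $p=1$, so $g_k=m_k'$ and $\Ex\|\xi_k\|^2\le\zeta^2$, with $\zeta\le\sqrt{C/\rho_1}+\sqrt V/N^2$. Let $U=\sum_ks_k^2$ and $\alpha=\eta\zeta\sqrt N/D$. By the Cauchy-Schwarz and Young inequalities,
\[
\Ex R\le\tfrac12L\eta^2\Ex U+\alpha D\sqrt{\Ex U}\le\tfrac12(L\eta^2+\alpha)\Ex U+\tfrac12\alpha D^2 .
\]
Since $\ln(1+u)\ge8u/9$ on $[0,1/8]$, we have $Z=8D^2(\beta_N-\beta_0)\ge8\beta_0D^2(e^{U/(9D^2)}-1)$. Now use $au-c(e^u-1)\le a\ln(1+a/c)$, valid for $a,c>0$ and $u\ge0$, with $u=U/(9D^2)$. This gives
\[
\Ex[R-Z/4]\lesssim(L\eta^2+\alpha)D^2\ln\Big(e+\frac{L\eta^2+\alpha}{\beta_0}\Big)
\lesssim L\eta^2D^2\ln\Big(e+\frac L{\hat L}\Big)+\alpha D^2\ln\Big(e+\frac\alpha{\beta_0}\Big).
\]
We have $\alpha D^2=16D\zeta/(\rho\sqrt N)$ and $\alpha/\beta_0\le N^{3/2}\zeta/(\hat LD)$. The last term is thus $\lesssim\Lambda D\zeta/\rho$. By Lemma~\ref{lem:desc}, for a numerical constant $c$,
\[
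\Ex F(\hat x)\le\frac1{16}\Ex F(x_0)+c\Lambda\Big[\frac\Gamma{(\rho N)^2}+\frac D\rho\sqrt{\frac C{\rho_1}}\Big].
\]
The bracket shrinks by a factor of at most $4$ between epochs. By induction, $\Ex F(\hat x)$ is at most a constant times $\Lambda$ times the bracket. The base case is $x^0$, viewed as the output of an epoch with $N=\lceil32/\rho\rceil/2$.

Let $N$ belong to the last completed epoch. The next one is unfinished, so $T\lesssim\tau N\ln N+N^2/K$. If $N\le T$, this implies $N^{-2}\lesssim1/(KT)+\tau^2\ln^2T/T^2$. If $N>T$, the same bound is trivial. Finally, each iteration makes at least $2b$ estimator calls, followed by at most $8N\le2Kb$ LMO calls. \qed

\subsection{Tools for the Lower Bounds}

Symbols introduced from here on are local to the lower bounds. Let $S(u)=3u^2-2u^3$ on $[0,1]$, with $S=0$ to the left and $S=1$ to the right. Then $S'$ is $6$-Lipschitz, $S'\ge1$ on $[\frac14,\frac34]$, and $S'^2\le12\min\{S,1-S\}$.

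We hide coordinates by a random rotation, as in \cite{WS,CDHS}.

\begin{lemma}[Hidden Directions]\label{lem:hide}
Let $u_1,\dots,u_d$ be a uniformly random orthonormal system in $\R^n$. In each of at most $T'$ rounds, a process picks a vector $w$ with $\|w\|\le R_0$ and then reveals some of the $u_i$. Both choices depend only on independent randomness and on the $u_i$ already revealed. For any $\mu'>0$ and all large $n$, with probability at least $0.9$, every vector picked has $|\ip{u_i}{w}|\le\mu'$ for all $u_i$ still hidden when it is picked.
\end{lemma}

\begin{proof}
Given the past, a hidden $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n-d$. By Chebyshev's inequality and a union bound, the failure probability is at most $T'dR_0^2/(\mu'^2(n-d))$.
\end{proof}

We apply the lemma to the algorithm run against a \emph{simulated} oracle that uses only revealed directions. The output counts as a last round. We may assume that LMO queries are unit vectors, and that estimator queries and the output always lie within distance $D$ of $x^0$.

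In both proofs we show that the true and simulated runs agree on the event of the lemma. By Markov's inequality, with probability at least $0.7$ this event holds and the run makes at most $10T$ estimator calls and $10T_{\lmo}$ LMO calls. Call such a run \emph{typical}. As $\Ex F(\hat x)\le\eps$, it is impossible that $F(\hat x)\ge3\eps$ on every typical run.

\subsection{Proof of Theorem~\ref{thm:lbest}}

We construct chains of coordinates in which consecutive links are visible at opposite phases of a clock. Advancing the clock requires movement, and movement allows the estimator to hide the next link. The clock slows down as the known coordinates approach their optimal values. To keep quasar-convexity, we use one chain for each dyadic range of its speed.

\subsubsection{The Hard Function}

Fix smooth $1$-periodic functions $\psi,\lambda:\R\to[0,1]$ as follows. We require $\psi'(\varphi)=1$ if $\dist(\varphi,\mathbb Z)\ge\frac1{16}$. We require $\lambda(\varphi)=1$ if $\dist(\varphi,\mathbb Z)\le\frac1{16}$, and $\lambda(\varphi)=0$ if $\dist(\varphi,\mathbb Z)\ge\frac18$. Let
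\[
h(b,\varphi)=c_0\big(1-S(b-4)\big)\Big(\psi(\varphi)+c_1\lambda(\varphi)S\big(\tfrac{b+5}{12}\big)\Big).
\]
Choose $c_1\in(0,1]$ with $c_1|\lambda'|\le\frac12$, then choose $c_0>0$ small, and put $a=c_0c_1/12\le\frac1{256}$. Then:
\begin{enumerate}
\item[(H1)] $0\le h\le1$ and $|\partial_bh|,|\partial_\varphi h|\le\frac1{256}$. Also $h=0$ for $b\ge5$, and $\partial_bh\ge0$ for $b\le4$.
\item[(H2)] For $-2\le b\le3$, we have $\partial_bh\ge a$ if $\dist(\varphi,\mathbb Z)\le\frac1{16}$, and $\partial_\varphi h\ge a$ otherwise.
\end{enumerate}

Given $\kappa\ge1$, put
\[
J=\lceil\kappa/\rho\rceil,\qquad\ell=\lceil\log_2(\rho J)\rceil,\qquad R=64(\ell+1)/a,\qquad w_k=a/(32R2^k).
\]
Thus $\kappa\le\rho J\le2^\ell\le4\kappa$. We write $\preceq$ and $\succeq$ for inequalities up to a factor $c(\ell+1)^c$, with $c$ numerical.

Coordinates are indexed by $\nu=(k,i)$, with \emph{level} $0\le k\le\ell$ and $1\le i\le J$. Put $b_\nu=x_\nu/w_k$ and $s_k(u)=S((u/w_k-1)/8)$. The clock of level $k$ and its speed are
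\[
\Psi_k(x)=\sum_{k'\le k}\sum_i\int_0^{x_{k',i}}s_{k'}(u)(1-u)_+\,du,\qquad
\Omega_k(x)=\sum_{k'\le k}\sum_is_{k'}(x_{k',i})(1-x_{k',i})_+^2 .
\]
The phases are $\varphi_{0,i}=0$ and $\varphi_{k,i}=R\Psi_k+i/2$ for $k\ge1$. With $\Theta(u)=1-(1-u/4)_+^2$, define
\begin{align*}
Y_k&=\sum_{i=1}^Jh(b_{k,i},\varphi_{k,i})\prod_{j<i}S(b_{k,j}-5),&
G_k&=\Theta\big(2^{-k}(\Omega_k+Y_k)\big),\\
G&=\frac\rho{4(\ell+1)}\sum_{k=0}^\ell G_k+\frac1J\Big(\Psi_\ell+2\sum_{k,i}s_k(x_{k,i})\Big),&
P&=\rho R\sum_{k,i}w_k(-1-b_{k,i})_+^2 .
\end{align*}
The hard function is $\bar f=(1-G)_+^2+P$. Note that $G\ge0$.

If $i$ is the first index with $b_{k,i}\le5$, every term of $Y_k$ other than the $i$-th vanishes together with its gradient. In particular $0\le Y_k\le1$. We call $(k,i)$ \emph{lit} at $x$ if it is this first index, $\Omega_k<4\cdot2^k$, and $\dist(\varphi_{k,i},\mathbb Z)<\frac18$. We call $\nu$ \emph{dormant} if $|b_\nu|<1$.

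\begin{lemma}[Properties of the Hard Function]\label{lem:hard}
\leavevmode
\begin{enumerate}
\item[(a)] $\bar f(\mathbf 1)=0$, and $\ip{\nabla\bar f(x)}{x-\mathbf 1}\ge\rho\bar f(x)$ for all $x$.
\item[(b)] $\nabla\bar f$ is Lipschitz with constant $\preceq\rho\kappa$.
\item[(c)] If all but at most $J/10$ coordinates are dormant, then $\bar f\ge\frac14$.
\item[(d)] Moving dormant coordinates within $|b_\nu|<1$ does not change which coordinates are lit. Moving dormant unlit coordinates in this range does not change $\nabla\bar f$, whose entries at those coordinates are zero. Its entries at dormant lit coordinates are $\preceq\rho$ in absolute value.
\item[(e)] If $(k,i)$ is dormant and lit at $x$, and $(k,i+1)$ is lit at $x'$, then $\|x-x'\|\succeq\kappa^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\Dr\phi=\ip{\nabla\phi(x)}{\mathbf 1-x}$. We must show that $-\Dr\bar f\ge\rho\bar f$. Differentiation gives
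\begin{equation}\label{eq:pen}
-\Dr P\ge2P+2\rho R\sum_\nu(-1-b_\nu)_+ .
\end{equation}
This settles the case $G\ge1$. If all $b_{k,i}>5$ in some level, then $s_k\ge\frac12$ throughout that level and $G\ge1$. In particular $\bar f(\mathbf 1)=0$. We may now assume $G<1$, so that every level has a first index $i$ with $b_{k,i}\le5$.

The functions $s_k(x_\nu)$ and $S(b_\nu-5)$ are nondecreasing and vary only where $0<x_\nu\le\frac12$. Their $\Dr$-derivatives are therefore nonnegative. Consequently
\[
\Dr\Psi_k=\Omega_k,\qquad\Dr\Omega_k\ge-2\Omega_k,\qquad
\Dr G\ge\frac\rho{4(\ell+1)}\sum_k\Dr G_k+\frac{\Omega_\ell}J .
\]
If $\Omega_k\ge4\cdot2^k$, then $\Dr G_k=0$. Fix a level with $\Omega_k<4\cdot2^k$, and let $i$ be its first index as above. Put $\Pi=\prod_{j<i}S(b_{k,j}-5)$ and $\omega=\Dr\varphi_{k,i}$. Then $\omega=R\Omega_k$ for $k\ge1$ and $\omega=0$ for $k=0$, so $0\le\omega\le a/(8w_k)$. Since $h\ge0$ and $\Dr\Pi\ge0$,
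\[
\Dr Y_k\ge\Pi\cdot\Big(\frac{1-x_{k,i}}{w_k}\,\partial_bh+\omega\,\partial_\varphi h\Big).
\]
We bound $\Dr(\Omega_k+Y_k)$ in three cases.

\smallskip\noindent\textbf{Case I}: some $b_{k,j}$ lies in $[3,7]$. Then $s_k'(x_{k,j})(1-x_{k,j})^3\ge1/(64w_k)$, and this term is added to the bound on $\Dr\Omega_k$. By (H1), $\Dr Y_k\ge-1/(128w_k)$. So
\[
\Dr(\Omega_k+Y_k)\ge\frac1{128w_k}-2\Omega_k\ge\Big(\frac R4-8\Big)2^k\ge\frac{R2^k}8 .
\]

\noindent\textbf{Case II}: no $b_{k,j}$ lies in $[3,7]$, and $b_{k,i}\ge-2$. Then $\Pi=1$ and $b_{k,i}<3$, so (H2) applies. Suppose $\dist(\varphi_{k,i},\mathbb Z)\le\frac1{16}$, which always holds for $k=0$. Then
\[
\Dr Y_k\ge\frac a{2w_k}-\frac\omega{256}\ge\frac a{4w_k}=8R2^k,
\]
and again $\Dr(\Omega_k+Y_k)\ge R2^k/8$. Otherwise $\Dr(\Omega_k+Y_k)\ge(aR-2)\Omega_k\ge aR\Omega_k/2$.

\smallskip\noindent\textbf{Case III}: no $b_{k,j}$ lies in $[3,7]$, and $b_{k,i}<-2$. By (H1), $\Dr(\Omega_k+Y_k)\ge-2\Omega_k-\omega/256\ge-R2^k$.

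\smallskip
Suppose Case III occurs in some level. As $0\le\Theta'\le\frac12$ on $[0,\infty)$, we have $\Dr G\ge-\rho R/8$. Then \eqref{eq:pen} gives
\[
-\Dr\bar f\ge-\rho R/4+2\rho R+2P\ge\rho(1+P)\ge\rho\bar f .
\]
Otherwise every $\Dr G_k\ge0$, and we claim that $\Dr G\ge\rho$. If $\Omega_\ell>2^\ell$, this follows from $2^\ell\ge\rho J$. If not, take the least $k$ with $\Omega_k\le2^k$. The argument of $\Theta$ in $G_k$ is at most $2$, so $\Theta'\ge\frac14$ there. Moreover, either $k=0$ or $\Omega_k\ge\Omega_{k-1}>2^{k-1}$. Cases I and II then give $\Dr G_k\ge aR/16=4(\ell+1)$, which proves the claim. Hence $-\Dr\bar f\ge2\rho(1-G)+2P\ge\rho\bar f$.

\medskip
(b) All the functions involved have locally Lipschitz gradients, so it suffices to bound Hessians almost everywhere. The function $G_k$ is constant where $\Omega_k>4\cdot2^k$, so assume $\Omega_k\le4\cdot2^k$. The functions $\Psi_k$ and $\Omega_k$ are separable, and $s_{k'}'^{\,2}\preceq4^ks_{k'}$ for $k'\le k$. This gives
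\begin{equation}\label{eq:clock}
\|\nabla\Psi_k\|^2\le\Omega_k,\qquad\|\nabla^2\Psi_k\|\preceq2^k,\qquad\|\nabla\Omega_k\|^2\preceq4^k\Omega_k,\qquad\|\nabla^2\Omega_k\|\preceq4^k,
\end{equation}
and these four bounds hold on the whole space.

Write $\Pi=\prod_j\gamma_j$ with $\gamma_j=S(b_{k,j}-5)$. The numbers $\prod_{j\in I}(1-\gamma_j)\prod_{j\notin I}\gamma_j$ sum to $1$ over all subsets $I$. Use $S'^2\le12(1-S)$ and the subsets of size one and two. This bounds by constants the gradient of $\Pi$ in the variables $b$ and the Frobenius norm of the off-diagonal part of its Hessian. The diagonal entries are at most $6$ in absolute value.

It follows that $\|\nabla Y_k\|\preceq2^k$ and $\|\nabla^2Y_k\|\preceq4^k$. Hence $\|\nabla G_k\|^2$ and $\|\nabla^2G_k\|$ are $\preceq2^k\le4\kappa$. The second part of $G$ is separable, with first derivatives $\preceq\kappa/J$ and second derivatives $\preceq\kappa^2/J\le\rho\kappa$. So $\|\nabla G\|^2$ and $\|\nabla^2G\|$ are $\preceq\rho\kappa$. Finally, $\|\nabla^2P\|\le2\rho R/w_\ell\preceq\rho\kappa$.

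\medskip
(c) A dormant coordinate contributes nothing to the second part of $G$, and any other contributes at most $5/(2J)$. So $G\le\frac14+\frac14$.

\medskip
(d) A dormant coordinate $\nu=(k,i)$ does not affect any $\Omega_{k'}$, any $\Psi_{k'}$, or the first indices. It enters $\bar f$ only through $h(b_\nu,\varphi_\nu)$. If it is not the first index, that term of $Y_k$ and its gradient vanish. If $\Omega_k\ge4\cdot2^k$, then $G_k=1$ and $\nabla G_k=0$. If $\dist(\varphi_\nu,\mathbb Z)\ge\frac18$, then $\lambda=\lambda'=0$, so neither $h$ nor $\nabla h$ depends on $b_\nu$, and $\partial_bh=0$. In all cases $|\partial_\nu\bar f|\le\rho2^{-k}/w_k\preceq\rho$.

\medskip
(e) For $k=0$, the value $b_{0,i}$ goes from below $1$ to above $5$, so $\|x-x'\|\ge4w_0\succeq1$. For $k\ge1$, the two phase conditions force $|\Psi_k(x)-\Psi_k(x')|\ge1/(4R)$. By \eqref{eq:clock} and $\Omega_k(x)<4\cdot2^k$, this difference is $\preceq2^{k/2}\|x-x'\|+2^k\|x-x'\|^2$. So $\|x-x'\|\succeq2^{-k/2}\succeq\kappa^{-1/2}$.
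\end{proof}

\subsubsection{The Hard Estimator}

\textbf{Embedding.} Fix an integer $m\ge1$, and call $(k,i)$ \emph{long} if $m$ divides $i$. Let $r^2=D^2/(8(\ell+1)J)$. Put $r_\nu=r\sqrt m$ for long $\nu$, and $r_\nu=r$ otherwise. With random orthonormal vectors $u_\nu\in\R^n$, define
\[
f(X)=12\eps\,\bar f\big((\ip{u_\nu}{X}/r_\nu)_\nu\big),\qquad\C=\{X:\|X\|\le D/2\},\qquad X^0=0 .
\]
The point $\sum_\nu r_\nu u_\nu$ lies in $\C$, so Assumption~\ref{as:Q} holds by Lemma~\ref{lem:hard}(a). By (b), the smoothness constant is $\preceq\eps\rho\kappa/r^2\preceq\eps\kappa^2/D^2$. Assumption~\ref{as:L} therefore holds for $1\le\kappa\le\bar\kappa:=\sqrt Q/(c\ln^cQ)$, with a suitable numerical $c$. We take $Q_0$ large enough that $\bar\kappa\ge1$.

\smallskip\noindent\textbf{Answers.} Each level has at most one lit coordinate. By (d), there is a number $0<g\preceq\eps\rho/(r\sqrt m)$ such that the part of $\nabla f$ along dormant long coordinates always has norm at most $g/2$. Put
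\[
E=\frac{M^2}{2+2\tau},\qquad\sigma_0=0,\qquad\sigma_t^2=(1-2/\tau)\sigma_{t-1}^2+E\|X^t-X^{t-1}\|^2 .
\]
Let $\mathsf P$ denote the projection onto the span of the revealed $u_\nu$. At call $t$, the simulated estimator reveals every hidden coordinate that is lit at $\mathsf PX^t$, except that it reveals no long coordinate if $\sigma_t\ge g$. It then updates $\mathsf P$ and answers $\mathsf P\nabla f(\mathsf PX^t)$.

The true estimator gives the same answer if this is within $\sigma_t$ of $\nabla f(X^t)$, and the exact gradient otherwise. Then $\|\Delta^t\|\le\sigma_t$ always. So Assumption~\ref{as:E} holds with $\rho_1=A=1$, $B=E$, $C=0$ and $\rho_2=2/\tau$, and \eqref{eq:params} returns the prescribed $\tau$ and $M$.

On the event of Lemma~\ref{lem:hide}, with $\mu'$ small, all hidden coordinates are dormant. If $\sigma_t<g$, the simulated answer is exact by (d). If $\sigma_t\ge g$, its error is at most $g/2+L\mu'\sqrt{(\ell+1)J}\le g$. Thus the two runs agree.

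\smallskip\noindent\textbf{Counting.} In each level, coordinates are revealed in order and at most one per call. By (e), the query path has length $\succeq mr\kappa^{-1/2}$ between the revelations of two successive long coordinates of one level.

Consider a window of $\lceil\tau/4\rceil$ consecutive calls. Let $t\le t'$ be the first and last calls in it that reveal a long coordinate. Since $(1-2/\tau)^j\ge\frac12$ for integers $0\le j\le\tau/4$,
\[
g^2>\sigma_{t'}^2\ge\frac E2\sum_{t<j\le t'}\|X^j-X^{j-1}\|^2 .
\]
By the Cauchy-Schwarz inequality, the path from $t$ to $t'$ has length $\lesssim g\tau/M$ when $M>0$. Put $\Upsilon=(MD^2/(\tau\eps))^{2/3}$. The number of long coordinates revealed in the window is then
\[
\preceq1+\frac{g\tau\sqrt\kappa}{Mmr}\preceq1+\Big(\frac\kappa{m\Upsilon}\Big)^{3/2}.
\]
Choose $m=\lceil1/\Upsilon\rceil$ and $\kappa=\max\{1,\min\{\Upsilon,\bar\kappa\}\}$, so that $\frac12\min\{\Upsilon,\bar\kappa\}\le\kappa/m\le\Upsilon$. A typical run then reveals $\preceq m(1+T/\tau)$ coordinates in total. By (c), it has $F(\hat x)\ge3\eps$ unless it reveals more than $J/10$ of them. Therefore
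\[
T+\tau\succeq\frac{\tau J}m\succeq\frac\tau\rho\min\{\Upsilon,\bar\kappa\}.
\]
Finally, for any $M\ge0$, take $m=1$ and $\kappa=\bar\kappa$. Each call reveals at most $\ell+1$ coordinates, so $T\succeq\bar\kappa/\rho$. Adding the two bounds proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lblmo}}

We adapt the chain of \cite{HSS}, which balances a separable potential against squared differences of neighbouring coordinates. Here the differences become separate variables, and the constraint set supplies the coupling.

\smallskip\noindent\textbf{Construction.} Let $h=48/Q$, $N=\lfloor1/(200\rho^2h)\rfloor$ and $\mu=1/(80N^2)$. For large $Q_0$ we have $h\le\frac1{50}$ and $N\ge2$. Take random orthonormal vectors $u_1,\dots,u_N,u_1',\dots,u_N'$, and put $u_{N+1}'=0$. For $1\le j\le N+1$, let
\[
v_j=u_j'+N^{-1/2}\sum_{i<j}u_i,\qquad\mu_j=\mu(N+1-j)/N .
\]
Let $\C$ be the convex hull of the closed balls with centres $v_j$ and radii $\mu_j$. Set $x^0=v_1$ and $x^\star=v_{N+1}$. With $P_i=1-\sqrt N\ip{u_i}{x}$ and $w_i=\ip{u_i'}{x}$, define
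\[
f(x)=\frac hN\sum_{i=1}^NS(2P_i)+Y,\qquad Y=\sum_{i=1}^N(w_i-\mu)_+^2 .
\]
Then $f\ge0=f(x^\star)$, the function $f$ is $2$-smooth, and $\C$ has diameter at most $2$. Multiplying lengths by $D/2$ and values by $LD^2/8$ gives the prescribed $L$ and $D$. It turns the value $h/2$ into $3\eps$.

\smallskip\noindent\textbf{Quasar-convexity.} We have
\[
\ip{\nabla f(x)}{x-x^\star}\ge\frac hN\sum_i2P_iS'(2P_i)+2Y,
\]
and every term is nonnegative. Since $uS'(u)\ge S(u)$ for $u\le\frac34$, the right side is at least $f(x)$ if all $P_i\le\frac38$.

Otherwise set $P_0=0$. Let $i_1$ be the first index with $P_{i_1}>\frac38$, let $i_0$ be the last index before it with $P_{i_0}<\frac18$, and put $m=i_1-i_0$. Each of the $m-1$ indices in between has $2P_iS'(2P_i)\ge\frac14$.

On the convex hull of the $v_j$ we have $P_i-P_{i-1}=w_i$. Every point of $\C$ is within $\mu$ of that hull, so on $\C$,
\[
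P_i-P_{i-1}\le(w_i-\mu)_++(2\sqrt N+2)\mu .
\]
Summing over $i_0<i\le i_1$ gives $\sum_{i_0<i\le i_1}(w_i-\mu)_+\ge\frac15$, and hence $Y\ge1/(25m)$. Thus
\[
\ip{\nabla f(x)}{x-x^\star}\ge Y+\frac{h(m-1)}{4N}+\frac1{25m}.
\]
If $m\le1/(25\rho h)$, the last term is at least $\rho h$. Otherwise $m-1\ge1/(50\rho h)$, and the middle term is at least $1/(200\rho N)\ge\rho h$. As $f\le h+Y$, Assumption~\ref{as:Q} holds.

\smallskip\noindent\textbf{Counting.} Initially only $u_1'$ is revealed. At its $t$-th call, the simulated LMO reveals $u_t$ and $u_{t+1}'$, and minimizes over the balls $j\le t+1$. The true LMO minimizes over all the balls. Both break ties by the least index.

For a unit vector $c$, the minimum over ball $j$ is $\ip{c}{v_j}-\mu_j$. For $j>t+1$, the vector $v_j-v_{t+1}$ involves only directions that are hidden when $c$ is chosen, while $\mu_{t+1}-\mu_j\ge\mu/N$. So on the event of Lemma~\ref{lem:hide}, with $\mu'$ small, the two LMOs agree.

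On the same event, hidden coordinates of gradient queries have $P_i>\frac12$ and $w_i<\mu$. The exact gradient is then computed from revealed directions alone. If $10T_{\lmo}\le N/2$, every typical run ends with at least $N/2$ of the $u_i$ hidden, and hence with $f(\hat x)\ge h/2$. This is impossible, so $T_{\lmo}>N/20\gtrsim Q/\rho^2$. \qed

\section{Estimators}\label{app:est}

Assumption~\ref{as:E} is stated for L-SVRG, SAGA, loopless SARAH, SEGA and JAGUAR in \cite[Lemmas 1--3, 8, 9]{SPB}. The computations in \cite[Appendix C]{NKS} for these estimators and for ZOJA also give it, because they use the algorithm only through a bound on $\|x^t-x^{t-1}\|$. Table~\ref{tab} lists the resulting orders.

For finite sums we take $f=\frac1m\sum_{i=1}^mf_i$ with $L$-smooth $f_i$, batch size one and refresh probability $1/m$. Only the average $f$ is assumed quasar-convex. The coordinate estimators sample one coordinate per call.

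\begin{table}[H]
\centering
\caption{Estimator calls for accuracy $\eps$, up to constants and logarithms. The method of \cite{NKS} makes at least as many LMO calls as estimator calls. Theorem~\ref{thm:main} makes $\mathcal O(Q/\rho^2)$ LMO calls in every row.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Estimator&$\tau$&$M/L$&\cite{NKS}&Theorem~\ref{thm:main}\\
\midrule
Exact gradient&$1$&$0$&$Q/\rho^2$&$\sqrt Q/\rho$\\
SARAH&$m$&$\sqrt m$&$m+\sqrt m\,Q/\rho^2$&$m+\min\{(mQ)^{2/3},m\sqrt Q\}/\rho$\\
SAGA, L-SVRG&$m$&$m$&$mQ/\rho^2$&$m\sqrt Q/\rho$\\
JAGUAR, ZOJA&$n$&$n$&$nQ/\rho^2$&$n\sqrt Q/\rho$\\
SEGA&$n$&$n^{3/2}$&$n^{3/2}Q/\rho^2$&$n\sqrt Q/\rho$\\
\bottomrule
\end{tabular}
\end{table}

In the last three rows, the bound equals the cost of running Theorem~\ref{thm:det} with full gradients. Theorem~\ref{thm:lbest} shows that Assumption~\ref{as:E} alone allows nothing better for those values of $\tau$ and $M$. For SARAH with constant $\rho$ and $\sqrt m\ll Q\ll m^2$, the bound is polynomially smaller than both \eqref{eq:old} and the cost of full-gradient acceleration.

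\end{document}
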